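\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\eps}{\epsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fnorm}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newcommand{\wh}{\widehat}
\newcommand{\rr}{\mathsf r}
\newcommand{\cE}{\mathcal E}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Tight bounds for estimating an observable\\ with limited classical feedback}
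\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating $\Tr(O\rho)$ from copies of an unknown $d$-dimensional state $\rho$, with a device that is built before the observable $O$ is known. Lowe and Nayak showed that a choice among even $\exp(O(d))$ fixed single-copy measurements does not improve on classical shadows. We ask what happens if the learner may instruct the device \emph{during} a measurement, after seeing part of its outcome.

Suppose the device holds $t$ copies at a time and accepts $c$ bits of feedback while measuring them, over any number of rounds. For $0\preceq O\preceq\id$ with $\Tr(O^2)\le B$, we prove that the sample complexity at accuracy $\eps$ is
\[
\Theta\Big(t+\frac1{\eps^2}+\frac{B}{\eps^2\sqrt{t+c}}\Big).
\]
So a bit of feedback is worth as much as a copy held in quantum memory, and one round of feedback is as good as many. With $m$ fixed single-copy measurements we show instead that the answer is $\Theta\big(\eps^{-2}+B\eps^{-2}/(1+\log(m)/d)\big)$. As a result, polynomial-size circuits with feedback achieve sample complexities that require exponential size without it. The lower bound rests on a noncommutative stopping argument and an operator inequality for collective observables.
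\end{abstract}

\section{Introduction}

\subsection{Measurement settings and feedback}

A learner who can perform the measurement $\{O,\id-O\}$ estimates $\Tr(O\rho)$ to within $\eps$ from $O(1/\eps^2)$ samples. For most observables this measurement is out of reach, since merely describing it to the apparatus takes about $d^2$ bits. Classical shadows~\cite{HKP20} lie at the other extreme. The apparatus is told nothing about $O$, and the cost rises to $O(B/\eps^2)$ samples, where $\Tr(O^2)\le B$.

Lowe and Nayak~\cite[Theorem~6.3]{LN22} showed that little is gained between these extremes if each copy is measured with one of $m$ fixed measurements. For $B=d/2$ and a constant number of observables, $\Omega\big(d\eps^{-2}/(1+\log(m)/d)\big)$ samples are needed, even if the settings are chosen adaptively. By counting circuits, they concluded that classical shadows are optimal among efficient single-copy measurements.

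Their learner may compute without limit between copies, but must commit to a measurement before touching a copy. Hardware with mid-circuit measurements imposes no such rule: one can measure some qubits, look at the result, and then choose the next gate. Counting says nothing about such procedures. A device that records $2\log d$ bits and then accepts one bit of feedback already has $2^{d^2}$ strategies. This leads to our question.
\begin{quote}
\emph{How many samples are saved by $c$ bits of instruction, if the bits may be sent in the middle of a measurement?}
\end{quote}

\subsection{Summary of results}

A \emph{$(t,c)$-device} takes $t$ copies of $\rho$, applies arbitrary quantum operations to them, and reports as many outcomes as it likes. Along the way it receives at most $c$ bits from the learner. It is reset after each run. Only the learner knows $O$. The model is defined in Section~\ref{sec:model}. Throughout, $d\ge2$, $1\le B\le d$ and $0<\eps\le1/250$, and all hidden constants are universal.

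\begin{theorem}\label{thm:main}
For all $t\ge1$ and $c\ge0$, the sample complexity of estimating an observable with a $(t,c)$-device is
\[
\Theta\Big(t+\frac1{\eps^2}\Big(1+\frac B{\sqrt{t+c}}\Big)\Big).
\]
The upper bound uses one round of feedback per run, and a single run suffices once $t$ exceeds a large enough constant multiple of the second term.
\end{theorem}

Restricting to a single run gives the full tradeoff for two parties, one of whom has the state while the other knows the observable.

\begin{corollary}\label{cor:total}
If all copies may be measured jointly and the learner sends $c$ bits in total, the sample complexity is
\[
\Theta\Big(\frac1{\eps^2}+\min\Big\{\frac{B^{2/3}}{\eps^{4/3}},\ \frac{B}{\eps^2\sqrt{1+c}}\Big\}\Big).
\]
\end{corollary}

The case $t=1$, $B=d$ shows that a device which can implement every two-outcome measurement, with error $1/500$ in the outcome probabilities, needs $\Omega(d^2)$ bits of feedback. Indeed, such a device attains accuracy $1/250$ from $O(1)$ samples. Interaction therefore does not shorten the description of a measurement by more than a constant factor.

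Our second theorem compares feedback with instructions given in advance.

\begin{theorem}\label{thm:settings}
Suppose that before each run the learner may pick one of $m$ fixed $(1,c)$-devices. Then the sample complexity is
\[
\Theta\Big(\frac1{\eps^2}\Big(1+\frac{B}{1+\log(m)/d+\sqrt c}\Big)\Big).
\]
\end{theorem}

For $c=0$, this shows that the dependence on $m$ found in Ref.~\cite{LN22} is tight, and extends it to every $B$. Saving a large factor $k\le B$ in samples takes $\Theta(dk)$ bits in advance, but only $\Theta(k^2)$ bits of feedback, whatever the dimension. Table~\ref{tab} collects the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Measurements & Previously known & This work\\\hline
Single-copy, $m$ settings & $O(B)$~\cite{HKP20};\ $\Omega\big(\frac{d}{1+\log(m)/d}\big)$~\cite{LN22} & $\Theta\big(1+\frac{B}{1+\log(m)/d}\big)$\\
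Single-copy, $c$ bits of feedback & $O(B)$~\cite{HKP20} & $\Theta(1+B/\sqrt{1+c})$\\
$t$-copy, $c$ bits of feedback & $O(1+B/\sqrt t)$~\cite{PSW25} & $\Theta(1+B/\sqrt{t+c})$
\end{tabular}
\caption{\label{tab}Sample complexity in units of $1/\eps^2$, omitting the additive term $t$. The bound from Ref.~\cite{LN22} is for $B=d/2$ and a constant number of observables.}
\end{table}

Appendix~\ref{app} translates the single-copy results to circuits with $g$ operations on $q=\log d$ qubits. With feedback, and $g$ at least of order $q^2$, the sample complexity is $(1+B/\sqrt g)/\eps^2$ up to a logarithmic factor. In particular, for fixed $\eps$, circuits of polynomial size estimate every observable of rank $\mathrm{poly}(q)$ from $O(1)$ samples. Without feedback, $\Omega(B)$ samples are needed until the size reaches about $2^q/q$.

\paragraph{Related work}
The case $c=0$ of Corollary~\ref{cor:total} is known. The upper bound is due to Pelecanos, Spilecki and Wright~\cite{PSW25}, and the lower bound to Svetlichnyy~\cite{Sve26}. The gain of $\sqrt t$ from $t$-copy measurements was found for tomography by Chen, Li and Liu~\cite{CLL24a}, and shown to be optimal for all $t$ in Refs.~\cite{KLMR26,NZ26}. For $c=0$, our Corollary~\ref{cor:fisher} is essentially the Fisher information bound of Ref.~\cite{KLMR26}, whose description of the score we use. That bound averages over directions for a fixed measurement. Here the measurement depends on the direction.

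Aubrun and Lancien~\cite{AL15} showed that $\exp(\Omega(d^2))$ fixed measurements are needed to distinguish all pairs of states nearly optimally. For the synthesis of \emph{unitary operators}, feedback can be handled by counting along one measurement branch~\cite{Cao26}, because the branch reveals nothing about the input. That argument is not available for measurements. We know of no earlier tradeoff between samples and feedback for our problem.

Our algorithms start with a random dimension reduction. For one copy, this step appears in Refs.~\cite{Sen18,CLL24b} and is related to hybrid shadows~\cite{SKS22}. Lowe and Tan~\cite{LT26} give a joint reduction of many copies that preserves symmetric properties. An expectation value is not symmetric, so we keep a record of the random map and construct an unbiased observable on its output.

\subsection{Overview of techniques}

In the algorithm, the device compresses its copies into a common random space of dimension $k\approx\sqrt c$ and announces the compression. The learner replies with a randomized rounding of the compressed observable, which takes $O(k^2)$ bits. The variance per copy is then $O(1+B/k)$.

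For the lower bound we take the observable to be a Gaussian matrix $Z$. As a run unfolds, the normalized measurement operator of the transcript forms a martingale of states. The information gained is governed by the correlation of the final state with $Z$, and the learner steers the martingale to increase this correlation. Bounding each transcript separately gives only a gain of order $c$. To reach $\sqrt c$ we must use the fact that a bit sent late in a run has little left to act upon.

We follow the run as an observer who does not know $Z$. A quadratic form measures how much each direction of $Z$ can still contribute. As soon as a direction becomes valuable, we disclose that component of $Z$ to the observer. The learner's bits then concern only directions of value $O(\theta)$, for a threshold $\theta$, and contribute $O(\theta c)$. The main work is to show that the disclosures contribute $O(t^{3/2}+t^2/\theta)$. Balancing the terms gives $t\sqrt{t+c}$.

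The idea of inserting disclosures into a protocol over Gaussian space comes from Girish, Sinha, Tal and Wu~\cite{GSTW23}. Their disclosures are triggered by large posterior variance. Ours are triggered by the quantum state, through a version of Cuculescu's projections~\cite{Cuc71}. To count them, we prove an operator inequality in Section~\ref{sec:ineq}, by a commutator argument suggested by work of Christiansen on fermions~\cite{Chr24}. Finally, we pass from Fisher information to finite $\eps$ using the Maurey--Pisier rotation~\cite{Pis86}.

\section{Preliminaries}

\subsection{Mathematical background}

\paragraph{Operators.}
We write $\mathsf H(d)$ for the Hermitian operators on $\mathbb C^d$, a Euclidean space with $\langle X,Y\rangle=\Tr(XY)$. A \emph{standard Gaussian} in a Euclidean space has independent $N(0,1)$ coordinates. The spectral, Frobenius and trace norms are $\norm{\cdot}$, $\fnorm{\cdot}$ and $\norm{\cdot}_1$. We write $x\lesssim y$ for $x=O(y)$, and $\cE\ominus\cE'$ for the orthogonal complement of $\cE'$ in $\cE$. The trace of a quadratic form $\Psi$ on a subspace $\cE$ is $\tr(\Psi;\cE)$.

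A finite family $(X_\alpha)$ in $\mathsf H(d)$ is \emph{Bessel} if $\sum_\alpha\langle X_\alpha,Y\rangle^2\le\fnorm Y^2$ for all $Y\in\mathsf H(d)$. Equivalently, its Gram matrix is at most $\id$. The image of an orthonormal family under a contraction is Bessel.

On a tensor product, $Y_i$ denotes $Y$ acting on register $i$, and $W_{ij}$ swaps registers $i$ and $j$. On $t$ registers we define the \emph{collective operator} $\wh Y=\sum_{i=1}^tY_i$. It satisfies $[\wh X,\wh Y]=\wh{[X,Y]}$. With an extra register $0$, let $\Omega=\sum_{i=1}^tW_{0i}$, so that $\wh Y=\Tr_0[Y_0\Omega]$.

\paragraph{Schur--Weyl duality.}
We have $(\mathbb C^d)^{\otimes t}=\bigoplus_\lambda \mathrm{Sp}_\lambda\otimes V^d_\lambda$, where $\lambda$ ranges over partitions of $t$ with $\ell(\lambda)\le d$ rows. The projection $\Pi_\lambda$ onto block $\lambda$ commutes with permutations, tensor powers and collective operators. Put
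\[
r(\lambda)=\max\{\lambda_1,\ell(\lambda)\},\qquad \rr=\sum_\lambda r(\lambda)\Pi_\lambda .
\]
The \emph{content} $\mathrm{ct}(\square)$ of a box is its column index minus its row index. We use the following standard facts; see Refs.~\cite{Juc74,CST10,OW16}.

\begin{fact}\label{fact}
\begin{enumerate}
\item On block $\lambda$, each eigenvalue of $J_i=\sum_{j\in[t]\setminus\{i\}}W_{ij}$ is the content of a box of $\lambda$. Hence $\norm{J_i}\le r(\lambda)$.
\item The tensor product of $\mathbb C^d$ with block $\lambda$ is $\bigoplus_{\mu=\lambda+\square}\mathrm{Sp}_\lambda\otimes V_\mu^d$, and $\Omega$ acts on each summand as $\mathrm{ct}(\square)$. Hence $-\ell(\lambda)\preceq\Omega\preceq\lambda_1$.
\item We have $\dim V_\lambda^d=\frac{\dim \mathrm{Sp}_\lambda}{t!}\prod_{\square\in\lambda}(d+\mathrm{ct}(\square))$ and $\sum_{\mu=\lambda+\square}\dim\mathrm{Sp}_\mu=(t+1)\dim\mathrm{Sp}_\lambda$.
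\item If $G$ is a $d\times\kappa$ matrix of independent standard complex Gaussians, then
\[
\E(GG^\dagger)^{\otimes t}=\prod_{i=1}^t\Big(\kappa+\sum_{j<i}W_{ji}\Big).
\]
This product is central in the group algebra. On block $\lambda$ it equals $\nu_\lambda=\prod_{\square\in\lambda}(\kappa+\mathrm{ct}(\square))$.
\item Measure $\rho^{\otimes t}$ with $(\Pi_\lambda)$. Then $\lambda_1$ and $\ell(\lambda)$ are distributed as the lengths of the longest weakly increasing and strictly decreasing subsequences of $t$ independent letters drawn from the spectrum of $\rho$.
\end{enumerate}
\end{fact}

\begin{lemma}\label{lem:shape}
For every $\rho$ we have $\E\ell(\lambda)^2\lesssim t$. If $\rho\preceq 2\id/D$ is a state on $\mathbb C^D$ and $t\le D^2$, then $\Tr(\rho^{\otimes t}\rr)\lesssim\sqrt t$.
\end{lemma}
\begin{proof}
A union bound over subsequences gives
\[
\Pr[\ell(\lambda)\ge j]\le\binom tj\frac1{j!}\le\Big(\frac{\mathrm e^2t}{j^2}\Big)^j,\qquad
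\Pr[\lambda_1\ge j]\le\binom tj\binom{D+j}{j}\Big(\frac2D\Big)^j\le\Big(\frac{2\mathrm e^2t}{j^2}+\frac{2\mathrm e^2t}{jD}\Big)^j .
\]
Both are at most $2^{-j}$ once $j$ exceeds a large multiple of $\sqrt t$.
\end{proof}

\subsection{Measurements with feedback}\label{sec:model}

\begin{definition}
A \emph{$(t,c)$-device} is a finite rooted tree with a positive semidefinite operator $M_v$ on $(\mathbb C^d)^{\otimes t}$ at each node, equal to $\id$ at the root. Internal nodes are of two kinds. The children $w$ of a \emph{measurement node} $v$ satisfy $\sum_wM_w=M_v$. A \emph{control node} $v$ has two children, both with $M_w=M_v$. No path from the root meets more than $c$ control nodes.

A \emph{strategy} selects one child of each control node. A \emph{run} with this strategy consumes $\rho^{\otimes t}$ and returns each leaf $v$ consistent with the strategy with probability $\Tr(M_v\rho^{\otimes t})$.
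\end{definition}

This covers any sequence of finite-outcome instruments, with ancillas, chosen according to the earlier outcomes and the bits received. The operator $M_v$ is the measurement operator of the partial transcript $v$.

\begin{definition}[Estimating an observable]
The device is fixed in terms of $d,B,\eps,t,c$. The learner is then given $O$ with $0\preceq O\preceq\id$ and $\Tr(O^2)\le B$. It makes $N$ runs, each with a strategy that may depend on $O$, on private randomness and on the earlier runs. For every $\rho$ and $O$, it must output $\Tr(O\rho)$ to within $\eps$ with probability at least $2/3$. The \emph{sample complexity} is the least possible value of $tN$.
\end{definition}

Our lower bounds hold, with other constants, for any fixed success probability above $1/2$.

\section{An inequality for collective observables}\label{sec:ineq}

In this section we bound $\sum_\alpha\wh X_\alpha^2$ for a Bessel family $(X_\alpha)$ in $\mathsf H(D)$. Write $\Delta=\sum_\alpha X_\alpha^2$. We start with the case where $\Delta$ has small norm.

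\begin{lemma}\label{lem:flat}
If $(X_\alpha)$ is Bessel and $\Delta\preceq w\id$ with $w>0$, then $\sum_\alpha\wh X_\alpha^2\preceq t(\rr+4w)$.
\end{lemma}
\begin{proof}
Work on block $\lambda$, with $r=r(\lambda)$, and let $H=\sum_\alpha\wh X_\alpha^2$. Let $K$ be the supremum of $\norm H$ over all families that satisfy the hypotheses. It is finite, since $\wh X^2\preceq t\,\wh{X^2}$. Writing $H=\sum_iT_i$ with $T_i=\sum_\alpha(X_\alpha)_i\wh X_\alpha$, we get
\begin{equation}\label{eq:H2}
H^2\preceq t\sum_iT_i^\dagger T_i=t\sum_{\alpha,\beta}\wh X_\alpha\,\wh{X_\alpha X_\beta}\,\wh X_\beta .
\end{equation}

We can bound this sum if the middle product is reversed. Let $V=\sum_\alpha(X_\alpha)_0\wh X_\alpha$. Since $\Omega\preceq r$ and the Gram matrix is at most $\id$,
\begin{equation}\label{eq:rev}
\sum_{\alpha,\beta}\wh X_\alpha\,\wh{X_\beta X_\alpha}\,\wh X_\beta=\Tr_0[V\Omega V]\preceq r\sum_{\alpha,\beta}\langle X_\alpha,X_\beta\rangle\wh X_\alpha\wh X_\beta\preceq rH .
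\end{equation}
With $C_{\alpha\beta}=[\wh X_\alpha,\wh X_\beta]$, the difference between the two sums is
\begin{equation}\label{eq:diff}
\sum_{\alpha,\beta}\wh X_\alpha C_{\alpha\beta}\wh X_\beta
=\sum_{\alpha,\beta}\wh X_\alpha\wh X_\beta C_{\alpha\beta}+\sum_{\alpha,\beta}\wh X_\alpha[C_{\alpha\beta},\wh X_\beta]
=\frac12\sum_{\alpha,\beta}C_{\alpha\beta}^2+\sum_\alpha\wh X_\alpha\,\wh{\mathcal L(X_\alpha)},
\end{equation}
where $\mathcal L(X)=\sum_\beta[[X,X_\beta],X_\beta]=X\Delta+\Delta X-2\sum_\beta X_\beta XX_\beta$. Each $C_{\alpha\beta}$ is anti-Hermitian, so $C_{\alpha\beta}^2\preceq0$.

The map $\mathcal L$ has completely bounded spectral norm at most $4w$. Applying it to the block column with entries $X_\alpha$ gives $\sum_\alpha\mathcal L(X_\alpha)^2\preceq(4w)^2w\id$. It is also self-adjoint on $\mathsf H(D)$, so its norm there equals its spectral radius, which is at most $4w$. Thus the family $\mathcal L(X_\alpha)/4w$ satisfies the hypotheses too. By Cauchy--Schwarz, the last sum in Eq.~\eqref{eq:diff} has norm at most $4wK$.

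Combining Eqs.~\eqref{eq:H2}--\eqref{eq:diff} gives $\norm H^2\le t(r+4w)K$. Taking the supremum, we get $K\le t(r+4w)$.
\end{proof}

Next we treat operators supported on few columns. For a projection $P$, let $\Gamma(P)=\sum_\alpha\wh E_\alpha\wh E_\alpha^\dagger$, where $(E_\alpha)$ is any orthonormal basis of the complex space $\{Y:Y=YP\}$. This does not depend on the basis, and it is additive over orthogonal projections.

\begin{lemma}\label{lem:gamma}
We have $\Gamma(P)\preceq t(\rank P+\rr)$.
\end{lemma}
\begin{proof}
In a basis of matrix units, $\sum_\alpha E_\alpha E_\alpha^\dagger=(\rank P)\id$ and $\sum_\alpha E_\alpha\otimes E_\alpha^\dagger=W_{12}P_1$. So $\Gamma(P)=t\rank P+\sum_iJ_iP_i$, and Fact~\ref{fact}(1) applies.
\end{proof}

\begin{proposition}\label{prop:static}
If $(X_\alpha)$ is Bessel and $y=\sum_\alpha\fnorm{X_\alpha}^2$, then
\[
\sum_\alpha\wh X_\alpha^2\preceq3\wh\Delta+9t\,\rr+18t\sqrt y .
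\]
\end{proposition}
\begin{proof}
Let $P$ be the spectral projection of $\Delta$ for eigenvalues above $\sqrt y$, and let $Q=\id-P$. Then $\rank P\le\sqrt y$. Write $X_\alpha=QX_\alpha Q+X_\alpha P+PX_\alpha Q$. The operator $\wh X_\alpha^2$ is at most three times the sum of $\wh Y\wh Y^\dagger$ over these three parts $Y$. We sum each part over $\alpha$.

The family $QX_\alpha Q$ is Bessel, and its squares sum to at most $Q\Delta Q\preceq\sqrt y\,\id$. By Lemma~\ref{lem:flat} it contributes at most $t(\rr+4\sqrt y)$.

The coefficients of the operators $X_\alpha P$ in an orthonormal basis of $\{Y:Y=YP\}$ form a contraction, by the Bessel property. So these operators contribute at most $\Gamma(P)$.

For $Y=PX_\alpha Q$ we use $\wh Y\wh Y^\dagger=\wh Y^\dagger\wh Y+\wh{[Y,Y^\dagger]}\preceq\wh Y^\dagger\wh Y+\wh{YY^\dagger}$. As $Y^\dagger=QX_\alpha P$, the first terms again sum to at most $\Gamma(P)$. The operators $YY^\dagger$ sum to at most $P\Delta P\preceq\Delta$. Lemma~\ref{lem:gamma} finishes the proof.
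\end{proof}

\section{Information in a measurement with feedback}\label{sec:info}

We consider finite rooted trees whose internal nodes are \emph{chance nodes} or binary \emph{control nodes}, with at most $c$ control nodes on any path. A walk \emph{steered by} a random vector $\xi$ goes from the root to a leaf. At a chance node $v$ it moves to the child $w$ with a fixed probability $p(w|v)$, using fresh randomness. At a control node its move is a measurable function of the node and $\xi$. Below, $\sum_v$ is a sum over the nodes that the walk visits, and $v^-$ is the parent of $v$.

\subsection{Steered walks in Gaussian space}

\begin{lemma}\label{lem:walk}
Let the walk be steered by a standard Gaussian $\xi$ in a Euclidean space $\mathcal V$. Suppose each node has a positive semidefinite quadratic form $\Psi_v$ on $\mathcal V$ and a subspace $\cE_v$, with the convention $\cE_{v^-}=\{0\}$ at the root. Assume that
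\begin{enumerate}
\item[(i)] $\cE_{v^-}\subseteq\cE_v$, and $\cE_v=\mathcal V$ at leaves;
\item[(ii)] $\sum_wp(w|v)\Psi_w\le\Psi_v$ at chance nodes, and $\Psi_w\le\Psi_v$ for the children $w$ of a control node $v$;
\item[(iii)] $\Psi_v(u)\le\Lambda\norm u^2$ for $u\perp\cE_v$ and, unless $v$ is the root, also for $u\perp\cE_{v^-}$.
\end{enumerate}
Then
\[
\E\Psi_{\mathrm{leaf}}(\xi)\le4\E\sum_v\tr(\Psi_v;\cE_v\ominus\cE_{v^-})+12\Lambda c .
\]
\end{lemma}
\begin{proof}
Consider an observer who watches the walk and, on arrival at $v$, is shown the projection $\zeta_v$ of $\xi$ onto $\cE_v\ominus\cE_{v^-}$. There are three kinds of steps: chance moves, control moves and disclosures. Expectations for a single step are conditional on what the observer knew before it. Chance moves do not change the posterior of $\xi$.

\emph{Relative entropy.} Let $K_v$ be the relative entropy, in nats, of the posterior of $\zeta_v$ just before its disclosure with respect to the standard Gaussian. Follow the corresponding relative entropy for the whole undisclosed component of $\xi$. It starts at $0$ and is never negative. A control move raises its expectation by the mutual information between the move and that component, which is at most $\ln 2$. By the chain rule, a disclosure lowers its expectation by $K_v$. Hence
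\begin{equation}\label{eq:K}
\E\sum_vK_v\le c .
\end{equation}
We apply the Gibbs variational inequality $\E\phi(\zeta_v)\le K_v+\ln\E\mathrm e^{\phi(g)}$, where $g$ is a standard Gaussian, to linear $\phi$ and to $\phi=\Psi_v/4\Lambda$. Using (iii) and $-\ln(1-x)\le2x$ on $[0,1/2]$, we obtain
\begin{equation}\label{eq:DV}
\norm{\E\zeta_v}^2\le2K_v,\qquad \E\Psi_v(\zeta_v)\le2\tr(\Psi_v;\cE_v\ominus\cE_{v^-})+4\Lambda K_v .
\end{equation}
At the root $\zeta_v$ is exactly a standard Gaussian, so these bounds hold there as well.

\emph{The posterior mean.} Let $\mu$ be the posterior mean of $\xi$, and $\mu^\perp$ its undisclosed component. For each step, let $\delta$ be the projection of the change in $\mu$ onto the subspace that is still undisclosed after the step. It has conditional mean zero. The expected change in $\norm{\mu^\perp}^2$ is therefore $\E\norm\delta^2$ at a control move, and $\E\norm\delta^2-\norm{\E\zeta_v}^2$ at a disclosure. Since $\mu^\perp$ starts and ends at $0$, Eqs.~\eqref{eq:K} and~\eqref{eq:DV} give
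\begin{equation}\label{eq:delta}
\E\sum_{\text{steps}}\norm\delta^2\le2c .
\end{equation}

\emph{The potential.} The quantity $\Psi_v(\mu)$, at the current node $v$, starts at $0$ and ends at $\Psi_{\mathrm{leaf}}(\xi)$. By (ii), a chance move does not increase its expectation. A control move increases it by at most $\E\Psi_v(\delta)\le\Lambda\E\norm\delta^2$. A disclosure increases it by
\[
\E\Psi_v(\zeta_v-\E\zeta_v+\delta)\le2\E\Psi_v(\zeta_v)+2\Lambda\E\norm\delta^2 .
\]
Summing over the steps and using Eqs.~\eqref{eq:K}--\eqref{eq:delta} proves the lemma.
\end{proof}

\subsection{Steering a martingale of states}

\begin{theorem}\label{thm:steer}
Suppose each node has a state $\Sigma_v$ on $(\mathbb C^D)^{\otimes t}$. Assume that $\Sigma_v=\sum_wp(w|v)\Sigma_w$ at chance nodes, and that control moves leave the state unchanged. Let $\bar r=\Tr(\Sigma_{\mathrm{root}}\rr)$. If the walk is steered by a standard Gaussian $Z\in\mathsf H(D)$, then
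\[
\E\big(\Tr\Sigma_{\mathrm{leaf}}\wh Z\big)^2\lesssim t(\bar r+\sqrt c).
\]
\end{theorem}
\begin{proof}
Put $\theta=t/\sqrt{1+c}$ and $T=t\bar r+t^2/\theta$. Since $\bar r\ge1$, it suffices to prove a bound of $O(T+\theta c)$.

\paragraph{Small steps.}
We may assume that $\norm{\Sigma_v-\Sigma_{v^-}}_1\le\theta/t^2$ at every node but the root. To see this, first make all chance nodes binary. Replace a node with state $(1-x)\Sigma'+x\Sigma''$ by the symmetric random walk $x\mapsto x\pm\min\{\theta/2t^2,x,1-x\}$, and attach the appropriate subtree when $x$ reaches $0$ or $1$. This happens almost surely, and the joint law of $Z$ and the final state is unchanged. Now truncate the tree at a finite depth. A bound for all truncations passes to the limit by dominated convergence.

\paragraph{The forms.}
Let $S_v$ be the sum of the $t$ single-register marginals of $\Sigma_v$, so that $\Tr(\Sigma_v\wh X)=\Tr(S_vX)$. For $X\in\mathsf H(D)$ define
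\[
R_v(X)=\Tr(\Sigma_v\wh X^2),\qquad
\Psi^\circ_v(X)=\min\big\{4\Tr(\Sigma_v\wh Y\wh Y^\dagger):\ Y+Y^\dagger=X\big\}.
\]
As a partial minimum of a positive semidefinite quadratic form, $\Psi_v^\circ$ is again such a form. As a minimum of linear functions of $\Sigma_v$, it is concave in $\Sigma_v$. Cauchy--Schwarz and the choice $Y=X/2$ give
\begin{equation}\label{eq:sandwich}
(\Tr S_vX)^2\le\Psi^\circ_v(X)\le R_v(X)\le t^2\fnorm X^2 .
\end{equation}

Let $\mathcal V$ be $\mathsf H(D)$ together with more than $D^2t^2/\theta+1$ extra \emph{noise coordinates}, and let $\pi$ be the orthogonal projection onto $\mathsf H(D)$. Extend $Z$ to a standard Gaussian $\xi\in\mathcal V$. Set $\Psi_v(u)=\Psi_v^\circ(\pi u)$ at internal nodes, and $\Psi_v(u)=\langle S_v,\pi u\rangle^2$ at leaves. Condition (ii) of Lemma~\ref{lem:walk} holds by concavity and Eq.~\eqref{eq:sandwich}.

\paragraph{The disclosures.}
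Going down the tree, we maintain a subspace $\cE\subseteq\mathcal V$ and a projection $Q$ on $\mathbb C^D$. Initially $\cE=\{0\}$ and $Q=\id$. Let $C$ be the compression to $\mathsf H(D)$ of the orthogonal projection onto $\cE^\perp$. Adding a unit vector $u\perp\cE$ to $\cE$ subtracts the rank-one operator $(\pi u)(\pi u)^{\mathsf T}$ from $C$. We keep the invariant that the image of $C$ is exactly
\[
\cU(Q)=\{X\in\mathsf H(D):X=QXQ\},
\]
and we write $\det C\in(0,1]$ for the determinant on this image. At each internal node $v$ we perform two operations.

\begin{enumerate}
\item[(a)] \emph{Exact disclosure.} Let $P_v$ be the spectral projection of $QS_vQ$ for eigenvalues above $\theta$, and let $Q_v=Q-P_v$. Take an orthonormal eigenbasis $(h_\alpha)$ of the compression of $C$ to $\cU(Q)\ominus\cU(Q_v)$, with eigenvalues $\gamma_\alpha\in(0,1]$. Let $u_\alpha$ be the projection of $h_\alpha/\sqrt{\gamma_\alpha}$ onto $\cE^\perp$. These vectors are orthonormal. Add them to $\cE$, and replace $Q$ by $Q_v$.

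This replaces $C$ by a Schur complement with image $\cU(Q_v)$, and divides $\det C$ by $\prod_\alpha\gamma_\alpha$. In terms of the old $C$, we have
\begin{equation}\label{eq:err}
\pi u_\alpha=Ch_\alpha/\sqrt{\gamma_\alpha}=\sqrt{\gamma_\alpha}\,h_\alpha+e_\alpha,\qquad e_\alpha\in\cU(Q_v),\qquad\fnorm{e_\alpha}^2\le1-\gamma_\alpha .
\end{equation}

\item[(b)] \emph{Noisy disclosure.} Repeat the following while some unit vector $u\perp\cE$ has $R_v(\pi u)>8\theta$. The unused noise coordinates are orthogonal to $\cE$ and are killed by $\pi$, so we may take $u$ orthogonal to them. Pick an unused coordinate vector $\eta$, and add $(u+\eta)/\sqrt2$ to $\cE$. We call $X=\pi u/\sqrt2$ a \emph{hit}. It satisfies
\[
X\in\cU(Q_v),\qquad\fnorm X^2\le1/2,\qquad R_v(X)>4\theta .
\]
Since $XX^{\mathsf T}\preceq C/2$, the image of $C$ is unchanged and $\det C$ is at worst halved.
\end{enumerate}

The hits along a path are projections of orthonormal vectors, so they are Bessel and their squared norms sum to at most $D^2$. Each has squared norm above $4\theta/t^2$ by Eq.~\eqref{eq:sandwich}. Hence (b) terminates, and the noise coordinates never run out.

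Let $\cE_v$ be the subspace after both operations, and let $\cE_v=\mathcal V$ at leaves. For $u\perp\cE_v$ we have $R_v(\pi u)\le8\theta\norm u^2$. As the steps are small, $R_w(\pi u)\le9\theta\norm u^2$ for each child $w$. So (i) and (iii) hold with $\Lambda=9\theta$. It remains to show that the expected sum of traces in Lemma~\ref{lem:walk} is $O(T)$. At internal nodes we evaluate these traces on the orthonormal vectors added in (a) and (b).

\paragraph{Two consequences of the martingale property.}
Given that the walk visits $v$, the mean of $\Sigma_{\mathrm{leaf}}$ is $\Sigma_v$. So for any operators $H_v$ attached to the nodes,
\begin{equation}\label{eq:stop}
\E\sum_v\Tr(\Sigma_vH_v)=\E\Tr\Big(\Sigma_{\mathrm{leaf}}\sum_vH_v\Big).
\end{equation}
Now suppose each internal node $v$ has a list of operators in $\cU(Q_v)$, and that the lists along every path together form a Bessel family. Let $y$ be the expected sum of their squared Frobenius norms. As $Q_vS_vQ_v\preceq\theta\id$, each listed $X$ has $\Tr(S_vX^2)\le\theta\fnorm X^2$. Use Eq.~\eqref{eq:stop} to move to the leaf, apply Proposition~\ref{prop:static}, and use Eq.~\eqref{eq:stop} again on the term $\wh\Delta$. With Jensen's inequality, this gives
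\begin{equation}\label{eq:list}
\E\sum_v\sum_{X\text{ listed at }v}R_v(X)\le3\theta y+9t\bar r+18t\sqrt y\le4\theta y+O(T).
\end{equation}

\paragraph{Cost of the noisy disclosures.}
Let $L$ be the number of hits on the path, and apply Eq.~\eqref{eq:list} to the hits. The left side is at least $4\theta\E L$, while $y\le\E L/2$. Hence $\theta\E L\lesssim T$. By Eqs.~\eqref{eq:sandwich} and~\eqref{eq:list}, the vectors added in (b) contribute $O(T)$.

\paragraph{Cost of the exact disclosures.}
By Eq.~\eqref{eq:err}, $\Psi_v(u_\alpha)\le2\Psi_v^\circ(h_\alpha)+2R_v(e_\alpha)$. We bound the two terms in turn.

Choose an orthonormal basis of the image of $Q_v+P_v$ that begins with a basis of the image of $P_v$. The span of the $h_\alpha$ at $v$ has an orthonormal basis of operators $Y+Y^\dagger$, where $Y$ is $\kb ii/2$, $\kb ji/\sqrt2$ or $\mathrm i\kb ji/\sqrt2$, with $i\le\rank P_v$ and $j>i$. By the definition of $\Psi_v^\circ$, we get $\sum_\alpha\Psi^\circ_v(h_\alpha)\le4\Tr(\Sigma_v\Gamma(P_v))$. The projections $P_v$ on a path are orthogonal; let $P$ be their sum. By Eq.~\eqref{eq:stop},
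\[
\theta\E\rank P\le\E\sum_v\Tr(S_vP_v)=\E\Tr(S_{\mathrm{leaf}}P)\le t .
\]
Then Eq.~\eqref{eq:stop} and Lemma~\ref{lem:gamma} give
\[
\E\sum_v\Tr(\Sigma_v\Gamma(P_v))=\E\Tr(\Sigma_{\mathrm{leaf}}\Gamma(P))\le t(t/\theta+\bar r)=T .
\]

For the second term, recall that $\det C$ starts at $1$ and never exceeds $1$. Over a whole path we therefore have $\prod\gamma_\alpha\ge2^{-L}$, and
\[
\sum\fnorm{e_\alpha}^2\le\sum\ln(1/\gamma_\alpha)\le L .
\]
The $u_\alpha$ on a path are orthonormal, and so are the $h_\alpha$. Thus the family $e_\alpha/2=(\pi u_\alpha-\sqrt{\gamma_\alpha}h_\alpha)/2$ is Bessel. By Eq.~\eqref{eq:list}, $\E\sum R_v(e_\alpha)\lesssim\theta\E L+T\lesssim T$.

\paragraph{Cost at the leaf.}
The trace of $\Psi_v$ at a leaf is $\fnorm{S_v}^2\le t\norm{S_v}$. For a unit vector $x$ we have $\wh{\kb xx}=\Tr_0[\kb xx_0\Omega]\preceq\rr$, so $\norm{S_v}\le\Tr(\Sigma_v\rr)$. The leaf thus contributes at most $t\bar r$ in expectation. The theorem now follows from Lemma~\ref{lem:walk}.
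\end{proof}

\section{Lower bounds for estimating an observable}

The classical problem of estimating the bias of a coin gives a lower bound of $\Omega(1/\eps^2)$ for any measurement. At least one run is also needed. It remains to obtain the terms that involve $B$, and for these we may assume that $B$ exceeds a large constant. Our hard instances lie in a subspace of dimension $D\le B$, where the constraint $\Tr(O^2)\le B$ holds automatically. Compressing the operators $M_v$ to this subspace gives a device in dimension $D$.

\subsection{Fisher information of a run}

Let $\rho$ be a full-rank state on $\mathbb C^D$. Discard the nodes with $M_v=0$, and set
\[
p_v=\Tr(M_v\rho^{\otimes t}),\qquad\Sigma_v=(\rho^{1/2})^{\otimes t}M_v(\rho^{1/2})^{\otimes t}/p_v .
\]
If $\rho$ moves with velocity $\dot\rho$, then $\dot p_v/p_v=\Tr(\Sigma_v\wh X)$, where $X=\rho^{-1/2}\dot\rho\rho^{-1/2}$. So the Fisher information of a run is at most
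\[
F(\rho,X)=\max_{\text{strategies}}\ \sum_{\text{consistent leaves }v}p_v\big(\Tr\Sigma_v\wh X\big)^2 .
\]
This function of $X\in\mathsf H(D)$ is convex and homogeneous of degree two.

\begin{corollary}\label{cor:fisher}
Suppose $\rho\preceq2\id/D$ and $t\le D^2$. If $X$ is a centered Gaussian in $\mathsf H(D)$ with covariance at most $\sigma^2\id$, then $\E F(\rho,X)\lesssim\sigma^2t\sqrt{t+c}$.
\end{corollary}
\begin{proof}
Adding an independent centered Gaussian to $X$ cannot decrease $\E F$, by convexity. So we may assume that $X/\sigma$ is a standard Gaussian. View the measurement nodes as chance nodes with $p(w|v)=p_w/p_v$, and steer the walk by a strategy that attains the maximum for $X$. Now apply Theorem~\ref{thm:steer} and Lemma~\ref{lem:shape}.
\end{proof}

\subsection{Sample complexity with feedback}

Corollary~\ref{cor:fisher} requires a direction that is random given the state. We therefore join the two hard states by an arc along which position and velocity are independent.

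\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $D=\lfloor B\rfloor$. We may assume $t\le D^2$, since otherwise $B/\sqrt{t+c}\lesssim1$. Let $Z,Z'$ be independent standard Gaussians in the traceless part of $\mathsf H(D)$. For $\varphi\in[0,\pi/2]$ put
\[
Z_\varphi=Z\sin\varphi+Z'\cos\varphi,\qquad\rho_\varphi=\frac\id D+\frac{25\eps}{D^{3/2}}Z_\varphi,\qquad O=\frac\id2+\frac Z{6\sqrt D}.
\]
Let $\mathcal G$ be the event that $\norm Z,\norm{Z'}\le3\sqrt D$ and $\langle Z,Z-Z'\rangle\ge D^2/2$. As $D$ grows, $\norm Z/\sqrt D\to2$ and $\langle Z,Z-Z'\rangle/D^2\to1$ in probability. So $\Pr[\mathcal G]\ge1/2$.

On $\mathcal G$ the observable $O$ is admissible, and $\norm{Z_\varphi}\le5\sqrt D$ for all $\varphi$. The latter implies $\id/2D\preceq\rho_\varphi\preceq2\id/D$. Moreover, $\Tr O(\rho_{\pi/2}-\rho_0)\ge25\eps/12>2\eps$. So a successful learner who is given $O$ sees transcripts at total variation distance at least $1/3$ on $\rho_0$ and $\rho_{\pi/2}$.

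Let $X_\varphi=\rho_\varphi^{-1/2}\dot\rho_\varphi\rho_\varphi^{-1/2}$. By the chain rule, the Fisher information about $\varphi$ in $N$ adaptive runs is at most $NF(\rho_\varphi,X_\varphi)$. Total variation distance is at most half the integral of the square root of the Fisher information. By Cauchy--Schwarz, on $\mathcal G$ we have
\[
1\lesssim N\int_0^{\pi/2}F(\rho_\varphi,X_\varphi)\,\mathbf 1\big[\norm{Z_\varphi}\le5\sqrt D\big]\,\mathrm d\varphi .
\]
We take the expectation of the right side under the unconditioned law of $(Z,Z')$. For fixed $\varphi$, the velocity $Z\cos\varphi-Z'\sin\varphi$ is a standard traceless Gaussian independent of $Z_\varphi$. Given $Z_\varphi$ with $\norm{Z_\varphi}\le5\sqrt D$, the operator $X_\varphi$ is thus a centered Gaussian with covariance at most $(50\eps)^2/D$ times the identity. Corollary~\ref{cor:fisher} yields $1\lesssim N\eps^2t\sqrt{t+c}/D$, which is the desired bound on $tN$.
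\end{proof}

\subsection{Sample complexity with a choice of settings}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:settings}]
As in Ref.~\cite{LN22}, we use concentration of measure and a union bound over the $m$ choices. We also randomize the subspace, so that the concentration takes place in dimension $d$.

Let $D=2\lfloor B/2\rfloor$, and fix a traceless $Z_0\in\mathsf H(D)$ with eigenvalues $\pm1$. Fix one device. For an isometry $V:\mathbb C^D\to\mathbb C^d$, let $F^V$ be the function $F$ for the device compressed along $V$, and put
\[
\psi(V)^2=F^V(\id/D,Z_0)=\max_{\text{strategies}}\ \frac1D\sum_v\frac{(\Tr M_vVZ_0V^\dagger)^2}{\Tr M_vVV^\dagger}.
\]

We first bound the mean for Haar-random $V$. Diagonalize a standard Gaussian $Z\in\mathsf H(D)$ by a Haar-random $U$, independent of the spectrum, so that $UZ_0U^\dagger$ is $+1$ on the upper half of the spectrum. By symmetry, $\E[Z\mid UZ_0U^\dagger]=\beta\,UZ_0U^\dagger$, and $\beta\gtrsim\sqrt D$ by the semicircle law. Convexity and Corollary~\ref{cor:fisher} give $\beta^2\E_U\psi(VU)^2\lesssim\sqrt{1+c}$ for every $V$. Hence $\E\psi(V)^2\lesssim\sqrt{1+c}/D$.

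Next, the function $Y\mapsto\Tr(Y^\dagger Z_0Y)/\fnorm Y$, extended by $0$ at $0$, is $3$-Lipschitz in Frobenius norm. Apply this to $Y=V^\dagger M_v^{1/2}$, and use $\sum_vM_v=\id$ for each strategy. It follows that $\psi$ is $(3/\sqrt D)$-Lipschitz. We regard $V$ as the first $D$ columns of a Haar-random unitary operator. A $\kappa$-Lipschitz function of such an operator exceeds its mean by $x$ with probability at most $\exp(-(d-2)x^2/24\kappa^2)$~\cite[Theorem~5.17]{Mec19}. So there is one $V$ for which all $m$ devices satisfy
\[
\psi(V)^2\lesssim\big(1+\sqrt c+\log(m)/d\big)/D .
\]

The observable $V(\id+Z_0)V^\dagger/2$ has expectations $3\eps$ apart on the states $V(\id+6\eps Z_0)V^\dagger/D$ and $VV^\dagger/D$. For any device and strategy, the $\chi^2$-divergence between their outcome distributions is at most $36\eps^2\psi(V)^2$. This also bounds the relative entropy. The chain rule and Pinsker's inequality give $N\eps^2\max\psi(V)^2\gtrsim1$, with the maximum over the devices.
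\end{proof}

\section{Algorithms with one round of feedback}

By subtracting $(\Tr O)\id/d$, we assume in this section that $O$ is traceless, with $\norm O\le1$ and $\Tr(O^2)\le B$. The learner's message is produced by the following lemma.

\begin{lemma}\label{lem:round}
There is a set $\mathcal N_k\subset\mathsf H(k)$ of size $2^{O(k^2)}$ with the following property. For $X\in\mathsf H(k)$ and $h=\norm X_1/k^{3/2}$, there is a random $\tilde X\in h\mathcal N_k$ such that, in a fixed orthonormal basis, $\tilde X-X$ has independent centered coordinates of variance at most $h^2$.
\end{lemma}
\begin{proof}
Let $\mathcal N_k$ be the set of integer points of trace norm at most $2k^{3/2}$. For $X\ne0$, round each coordinate of $X/h$ to a neighbouring integer, independently and without bias. The error has Frobenius norm at most $k$, so the result lies in $\mathcal N_k$.

The unit cubes centered at the points of $\mathcal N_k$ lie in the trace-norm ball of radius $3k^{3/2}$. A standard Gaussian in $\mathsf H(k)$ has expected spectral norm $O(\sqrt k)$ and expected Frobenius norm $\Theta(k)$. By Urysohn's inequality, this ball has at most the volume of a Euclidean ball of radius $O(k)$. In dimension $k^2$ that volume is $2^{O(k^2)}$.
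\end{proof}

\subsection{Joint measurements}

Choose a constant $C_0$ with $\lceil\log|\mathcal N_k|\rceil\le C_0k^2$ for all $k$. If $c\ge4C_0t$, let $k=\lfloor\sqrt{c/C_0}\rfloor$, so that $k^2\ge t$. Otherwise let $k=1$. A run goes as follows.
\begin{enumerate}
\item The device measures $\lambda$ and sets $\kappa=\max\{k,2\ell(\lambda)\}$.
\item It applies the instrument with Kraus operators $K_G=\nu_\lambda^{-1/2}(G^\dagger)^{\otimes t}\Pi_\lambda$, indexed by $d\times\kappa$ matrices $G$ under the Gaussian measure. This is an instrument on block $\lambda$ by Fact~\ref{fact}(4). The device reports $\lambda$ and $G$.
\item The learner computes $X=G^\dagger OG$. If $\kappa>k$, the value of the run is $\Tr X$.
\item If $\kappa=k$, the learner sends the point of $\mathcal N_k$ given by Lemma~\ref{lem:round}. The device measures its image under the map
\[
\Phi(Y)=\Tr_0[Y_0f(\Omega)],\qquad f(\omega)=\frac{\omega}{\kappa+\omega},
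\]
which is an observable on block $\lambda$ of $(\mathbb C^\kappa)^{\otimes t}$. The value of the run is $h$ times the result.
\end{enumerate}
Here $f(\Omega)$ is well defined, because $\Omega\succeq-\kappa/2$. The analysis uses moments of $G$ only up to order $2t+4$. So the Gaussian measure can be replaced by a finitely supported quadrature rule, which makes the device finite.

For an operator-valued function $M$ of $G$, write $\langle M\rangle=\E K_G^\dagger MK_G$. This is an operator on block $\lambda$ of the input.

\begin{lemma}\label{lem:mom}
Let $H\in\mathsf H(d)$ and $X=G^\dagger HG$. On block $\lambda$,
\begin{gather}
\langle\Tr X\rangle=\kappa\Tr H+\wh H,\qquad
\langle(\Tr X)^2\rangle=(\kappa\Tr H+\wh H)^2+\kappa\Tr H^2+\wh{H^2},\label{eq:m1}\\
\langle\Phi(X)\rangle=\wh H,\qquad
\langle\Phi(X)^2\rangle=\wh H^2+\Tr_0[H_0^2\,\Omega f(\Omega)],\label{eq:m2}\\
\langle\Tr (X^2)\rangle=\kappa^2\Tr H^2+\kappa(\Tr H)^2+2\kappa\wh{H^2}+2(\Tr H)\wh H+\sum_{i\ne j}H_iH_jW_{ij}.\label{eq:m3}
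\end{gather}
\end{lemma}
\begin{proof}
Add a second extra register $0'$. Put $\Omega'=\sum_{i=1}^tW_{0'i}$, $W=W_{00'}$ and $\Xi=(\kappa+\Omega)(\kappa+\Omega'+W)$. Tensor powers of $G$ intertwine permutations. So Fact~\ref{fact}(4), on $t+1$ and $t+2$ registers, gives
\[
\langle\Tr_0[X_0\,x]\rangle=\Tr_0[H_0\,x(\kappa+\Omega)],\qquad
\langle\Tr_{00'}[X_0X_{0'}\,x]\rangle=\Tr_{00'}[H_0H_{0'}\,x\,\Xi]
\]
for any linear combination $x$ of permutations that commutes with $\Pi_\lambda$. The first moments follow from $x=\id$ and $x=f(\Omega)$, which is a polynomial in $\Omega$ on the block. The second part of Eq.~\eqref{eq:m1} follows from $x=\id$ and $\Tr_{0'}[H_{0'}W]=H_0$.

For Eq.~\eqref{eq:m2}, take $x=f(\Omega)f(\Omega')$. On the block, $\Xi$ is a central element divided by $\nu_\lambda$, so it commutes with $f(\Omega')$. Hence
\[
x\,\Xi=f(\Omega)\,\Xi\,f(\Omega')=\Omega(\kappa+\Omega'+W)f(\Omega')=\Omega\Omega'+\Omega f(\Omega)W ,
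\]
and the partial trace gives the claim.

For Eq.~\eqref{eq:m3}, take $x=W$ and expand
\[
W\Xi=\kappa^2W+\kappa W(\Omega+\Omega')+W\Omega\Omega'+\kappa+\Omega'.
\]
The term $WW_{0i}W_{0'j}$ of $W\Omega\Omega'$ contributes $H_iH_jW_{ij}$ if $i\ne j$. If $i=j$ it equals $W_{0i}$ and contributes $(\Tr H)H_i$.
\end{proof}

\begin{proposition}\label{prop:var}
The value of a run has mean $t\Tr(O\rho)$ and variance $O\big(t(1+B/\sqrt{t+c})\big)$.
\end{proposition}
\begin{proof}
By Eqs.~\eqref{eq:m1} and~\eqref{eq:m2}, the first moment is $\wh O$ on every block, and the second is $\wh O^2$ plus an excess. The variance of $\wh O$ in $\rho^{\otimes t}$ is at most $t$. We bound the three sources of excess.

\emph{Blocks with $\kappa>k$.} By Eq.~\eqref{eq:m1} and Lemma~\ref{lem:shape}, these contribute at most
\[
t+B\,\E\big[2\ell(\lambda)\,\mathbf 1[2\ell(\lambda)>k]\big]\lesssim t+B\min\{\sqrt t,\,t/k\}.
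\]
If $k=1$ there are no other blocks. So we assume $k^2\ge t$ from now on.

\emph{Blocks with $\kappa=k$, without rounding.} For $\omega\ge-k/2$ we have $\omega f(\omega)\le g(\omega)$, where $g(\omega)=\min\{|\omega|,2\omega^2/k\}$. So the excess is at most $\Tr[(O^2\otimes\rho^{\otimes t})g(\Omega)]$. Considering $|\omega|\le2z$ and $|\omega|>2z$ separately shows that
\[
g(\omega)\le2z+8(\omega-z)^2/k\qquad\text{for all }z\ge0 .
\]
Let $|i\rangle$ be an eigenvector of $\rho$ with eigenvalue $\rho_i$. In the state $\kb ii\otimes\rho^{\otimes t}$, the operator $\Omega$ has mean $t\rho_i$ and second moment $t+t(t-1)\rho_i^2$. Taking $z=t\rho_i$, we see that $g(\Omega)$ has mean at most $2t\rho_i+8t/k$. By unitary covariance, $\Tr_{1\cdots t}[(\id\otimes\rho^{\otimes t})g(\Omega)]$ is diagonal in the basis $(|i\rangle)$. The excess is therefore at most $2t\Tr(O^2\rho)+8tB/k$.

\emph{Rounding.} Let $(E_\alpha)$ be the basis of Lemma~\ref{lem:round}. Rounding adds to $\Phi(X)^2$, on average, at most
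\[
h^2\sum_\alpha\Phi(E_\alpha)^2=h^2\Tr_0[f(\Omega)^2]\preceq\frac{2h^2}k\Tr_0[\Omega f(\Omega)],
\]
where all registers have dimension $k$. By Schur's lemma, $\Tr_0[(k+\Omega)^{-1}]$ is a scalar on the block. By Fact~\ref{fact}(2) and~(3), this scalar is
\[
\sum_{\mu=\lambda+\square}\frac{\dim V_\mu^k}{(k+\mathrm{ct}(\square))\dim V^k_\lambda}=1 .
\]
Since $\omega f(\omega)=\omega-k+k^2/(k+\omega)$, we get $\Tr_0[\Omega f(\Omega)]=t$. The excess due to rounding is thus at most $2t\norm X_1^2/k^4$, and it suffices to show that
\begin{equation}\label{eq:nuc}
\E\big[\norm X_1^2\,\mathbf 1[\kappa=k]\big]\lesssim k^4+k^3B,
\end{equation}
where the expectation is over the reported $\lambda$ and $G$.

Let $P$ be the spectral projection of $\rho$ for eigenvalues above $1/k$. Its rank is at most $k$. Put $H=(\id-P)O(\id-P)$ and $H'=|O-H|$. When $\kappa=k$,
\[
\norm X_1\le\sqrt k\,\fnorm{G^\dagger HG}+\Tr(G^\dagger H'G).
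\]
We bound the second moments of these two terms over all blocks, using $\E\kappa^2\lesssim k^2+t\lesssim k^2$. The operator $H'$ has rank at most $2k$ and norm at most $2$. So Eq.~\eqref{eq:m1} gives $\E(\Tr G^\dagger H'G)^2\lesssim k^4$. Also, $|\Tr H|\le k$ and $\Tr(H\rho H\rho)\le\fnorm{(\id-P)\rho}^2\le1/k$. So Eq.~\eqref{eq:m3} gives
\[
\E\fnorm{G^\dagger HG}^2\lesssim k^2B+k^3+kt+t^2/k\lesssim k^2B+k^3 .
\]
This proves Eq.~\eqref{eq:nuc}. The total excess is $O(t+tB/k)$, and here $k\gtrsim\sqrt{t+c}$.
\end{proof}

The learner outputs the sum of the values of $N$ runs divided by $tN$. By Chebyshev's inequality, this succeeds once $tN$ is a large multiple of $\eps^{-2}(1+B/\sqrt{t+c})$. This completes the proof of Theorem~\ref{thm:main}. Setting $N=1$ in the upper and lower bounds and solving for $t$ gives Corollary~\ref{cor:total}.

\subsection{Single-copy measurements with Clifford operators}\label{sec:cliff}

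For $t=1$ there is a simpler procedure. By padding, assume that $d\ge4$ is a power of two, and let $k\le d$ be a power of two. Apply a uniformly random Clifford operator and measure all but $\log k$ qubits. The outcome corresponds to a projection $P$ of rank $k$. On the remaining qubits, measure the compression $X$ of $O$ to the image of $P$. Divide the result by $\eta=(kd-1)/(d^2-1)\ge k/2d$.

\begin{proposition}\label{prop:cliff}
This estimate has mean $\Tr(O\rho)$ and variance $O(1+B/k)$. The same holds if $X$ is replaced by its rounding $\tilde X$.
\end{proposition}
\begin{proof}
The Clifford group is a unitary $3$-design~\cite{Web16,Zhu17}. So we may treat each of the $d/k$ projections as Haar-random. The second moment of $P$ gives $(d/k)\E POP=\eta O$, so the estimate is unbiased.

The operator $\E P^{\otimes3}$ is a combination of permutations. The coefficients of the identity, of a transposition and of a $3$-cycle are, respectively,
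\[
x=\E P_{11}P_{22}P_{33},\qquad y=\E P_{11}|P_{23}|^2,\qquad z=\E P_{12}P_{23}P_{31}.
\]
Positivity of $P$ and H\"older's inequality give $|z|\le x\le\E P_{11}^3\le6k^3/d^3$. Summing over distinct indices gives $d(d-1)(d-2)y\le k^2$. As $O$ is traceless,
\[
\E POPOP=(x+z)O^2+y\Tr(O^2)\id,\qquad\E[P\Tr(POPO)]=x\Tr(O^2)\id+2yO^2 .
\]
By the first identity, the second moment of the estimate is at most $(d/k\eta^2)(2x+yB)\lesssim1+B/k$. Rounding adds at most $h^2k\le\fnorm X^2/k$ times the identity to $X^2$, on average. By the second identity, this costs a further $(d/k^2\eta^2)(xB+2y)\lesssim1+B/k$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:settings}]
If $\log(m)/d\lesssim1+\sqrt c$, use Theorem~\ref{thm:main}. Otherwise, the learner draws the Clifford operator itself and rounds the compressions for all $d/k$ outcomes in advance. There are $2^{O(\log^2d)}|\mathcal N_k|^{d/k}=2^{O(dk)}$ possible measurements of this form. So we may take $k$ of order $\min\{d,\log(m)/d\}$ and apply Proposition~\ref{prop:cliff}.
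\end{proof}

\section{Open problems}

We have considered one observable. For $M$ observables, classical shadows use $O(B\log(M)/\eps^2)$ samples, and it would be good to know how many bits of feedback are needed before this bound can be beaten. Our hard states have rank of order $B$, so the tradeoff for pure or low-rank states remains open. We also do not know whether the logarithmic gap in Corollary~\ref{cor:circ} can be closed. Finally, our learner must compute the compression of $O$ to a random stabilizer code. For which observables can this be done in polynomial time?

\appendix
\section{Circuits with mid-circuit measurements}\label{app}

Let $d=2^q$. A circuit of size $g$ acts on one copy of $\rho$ and on ancillas in the state $|0\rangle$. It has at most $g$ operations, each an arbitrary two-qubit gate or a standard-basis measurement of a qubit. In a circuit \emph{with feedback}, the learner picks each operation after seeing the earlier outcomes. In a circuit \emph{without feedback}, the learner picks all the operations for a copy before that copy is measured. Classical computation is free in both cases.

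\begin{corollary}\label{cor:circ}
Let $g$ be at least a large enough constant multiple of $q^2$, and let $L=\log(gB/\eps)$. With circuits of size $g$ with feedback, the sample complexity is
\[
O\Big(\frac1{\eps^2}\Big(1+\frac B{\sqrt g}\Big)\Big)\qquad\text{and}\qquad\Omega\Big(\frac1{\eps^2}\Big(1+\frac B{\sqrt{gL}}\Big)\Big).
\]
Without feedback it is $\Omega\big(B\eps^{-2}/(1+gL/d)\big)$.
\end{corollary}
\begin{proof}
A Clifford operator takes $O(q^2)$ gates, and any unitary operator on $\log k$ qubits takes $O(k^2)$ gates~\cite{SBM06}. So the procedure of Section~\ref{sec:cliff}, with $k$ of order $\min\{d,\sqrt g\}$, gives the upper bound.

For the lower bounds, we may assume that the learner uses $n\le B/\eps^2$ samples. Replace each gate by the nearest element of a fixed net of precision $1/(100gn)$ in spectral norm. The success probability drops by at most $1/100$. Each operation, including the qubits it acts on, is now described by $O(L)$ bits. A circuit with feedback thus becomes a strategy for a single $(1,O(gL))$-device, and Theorem~\ref{thm:main} applies. A circuit without feedback becomes one of $2^{O(gL)}$ fixed measurements, and Theorem~\ref{thm:settings} applies with $c=0$.
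\end{proof}

\end{document}
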